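# Condensation and a Critical Depth for Low Rank Attraction in the Deep Linear Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep matrix factorizations favor low rank solutions when their initialization tends to zero. It is much less clear what they select when the initialization is random, has a prescribed size, and the width is large. We answer this question for diagonal matrix completion in the Deep Linear Network (DLN) of width $d$ and depth $N\ge3$, started from a Wishart matrix of scale $\alpha$ and trained to vanishing error. The answer changes at depth six. For $N\le6$, the effective rank is linear in $d$ for every fixed $\alpha\in(0,1)$, with an explicit slope. For $N\ge7$, there is a phase transition at an explicit $\alpha_c>0$. Below it, a single eigenvalue takes a fraction $1-\alpha/\alpha_c$ of the trace, and the effective rank is $d^{\alpha/\alpha_c+o(1)}$. We also find the sharp polynomial scale for rank one attraction at every depth. It is $d^{-1}$, $d^{-1/3}$ and $d^{-1/9}$ at depths three, four and five, and any negative power of $d$ suffices from depth six on.

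# Chapter 1. Introduction

## 1.1 Background

An overparameterized model can fit its data in many ways, and the training dynamics choose among them. In matrix factorization, the chosen matrix often has low rank [Gunasekar et al., 2017, Arora et al., 2019]. The usual explanation fixes the width and sends the initialization to zero, so that singular values grow one at a time [Li et al., 2021].

Diagonal matrix completion is a basic test of this effect. The data are fitted by the identity as well as by rank one matrices, so any preference for low rank comes from the dynamics. Cohen et al. [2023] observed attraction to rank one, and Menon [2024] asked for a proof. Shin and Yun [2026] gave one for a deterministic family of initial conditions with two distinct singular values, where symmetry reduces the flow to scalar equations.

Chen [2025] studied the problem numerically as the width grows. From Gaussian initial conditions of order one, the final effective rank appeared to be about $3d/5$. As the initialization shrank, it fell toward one. These experiments raise three questions. Is the effective rank really linear in the width? How small must the initialization be to give rank one? What role does depth play?

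### 1.1.1 The Deep Linear Network

The DLN represents a $d\times d$ matrix as $X=W_N\cdots W_1$ and trains the factors by gradient flow of an energy $E(X)$. When the factors are balanced, $X$ obeys [Arora et al., 2018]

$$\dot X=-\sum_{p=1}^N (XX^T)^{\frac{N-p}N}\,dE(X)\,(X^TX)^{\frac{p-1}N}.\tag{1.1}$$

We take $E(X)=\frac12\sum_k(X_{kk}-1)^2$. The cone $\mathbb P_d$ of positive definite matrices is then invariant, and on it

$$\dot X=\sum_{p=1}^N X^{\frac{2(N-p)}N}\,R\,X^{\frac{2(p-1)}N},\qquad R=I-\operatorname{diag}X.\tag{1.2}$$

We start from $X(0)=\alpha GG^T$, where the $d\times d$ matrix $G$ has independent $\mathcal N(0,1/d)$ entries. Throughout, $N\ge3$ and

$$a=\frac N{N-2}.$$

A heuristic explains the critical depth. If $R$ were a multiple of $I$, the eigenvalues would follow the familiar scalar dynamics [Saxe et al., 2014, Arora et al., 2019]. An initial eigenvalue $\alpha\lambda$ would become $\alpha(\lambda^{-1/a}-s)^{-a}$, for a common clock $s$. The clock cannot pass the value at which the top of the spectrum blows up. Since the spectral density vanishes like a square root there, the mean eigenvalue at that moment is finite exactly when $a<3/2$, that is, when $N>6$. If this mean is less than one, the bulk cannot fit the data, and the top of the spectrum must supply the rest.

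This is the saturation mechanism of Bose–Einstein condensation, which also drives the spherical spin glass [Kosterlitz et al., 1976]. The difficulty is that $R$ is not scalar. Its fluctuations start at size $d^{-1/2}$, much larger than the spacing $d^{-2/3}$ of the top eigenvalues, and later reach order one. We proceed as follows.

1. We state the phase diagram (Theorem 2.2.2).
2. We show that the scalar dynamics remain accurate down to the level of individual edge eigenvalues (Theorem 3.3.3).
3. We show that once the top eigenvalue separates, it finishes the fit before any other eigenvalue can respond (Theorem 4.1.1).

The results concern finite depth, positive definite initial conditions, and training to a vanishing tolerance. Chen's experiment uses infinite depth and nonsymmetric initial conditions, and we do not compute its constant $3/5$.

# Chapter 2. The Deep Linear Network at Large Width

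## 2.1 Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\operatorname{tr}=\frac1d\operatorname{Tr}$. The entries of a diagonal matrix $R$ are $R_k$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $d$, and $A\lessapprox B$ means $A\le d^{o(1)}B$. "With high probability" means with probability tending to one as $d\to\infty$.

Let $\sigma_1\ge\dots\ge\sigma_d$ and $u_i$ be the eigenvalues and eigenvectors of $X$. Equation 1.2 reads

$$u_i^T\dot Xu_j=A_{ij}\,u_i^TRu_j,\qquad A_{ij}=\sum_{p=1}^N\sigma_i^{\frac{2(N-p)}N}\sigma_j^{\frac{2(p-1)}N}=\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}}.\tag{2.1}$$

Since $2-2/N=1+1/a$,

$$\sigma_i^{1+1/a}+\sigma_j^{1+1/a}\le A_{ij}\le N\max(\sigma_i,\sigma_j)^{1+1/a}.\tag{2.2}$$

**Lemma 2.1.1** (Dissipation)**.** Solutions of Equation 1.2 stay in $\mathbb P_d$ for all $t\ge0$. They satisfy $R\le I$ and

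$$-\dot E=\sum_{i,j}A_{ij}(u_i^TRu_j)^2\ge2\sigma_1^{1+1/a}|Ru_1|^2.\tag{2.3}$$

For $M\ge1$ and $h_M(x)=Mx/(M+x)$,

$$\|h_M(X(t))-h_M(X(0))\|_F^2\le NM^2\,t\,(E(0)-E(t)).\tag{2.4}$$

*Proof.* Equation 2.3 follows from (2.1) and (2.2). It bounds $\|R\|$ and $\operatorname{Tr}X$ along a solution. Hence $|\dot\sigma_i|/\sigma_i$ is bounded and the solution stays in $\mathbb P_d$, where $X_{kk}>0$. The divided differences of $h_M$ are at most $M/(M+\max(\sigma_i,\sigma_j))$. By (2.2), $\|\frac d{dt}h_M(X)\|_F^2\le-NM^2\dot E$. Now apply Cauchy–Schwarz. □

We may write $GG^T=U\operatorname{diag}(\lambda_i)U^T$, where $\lambda_1\ge\dots\ge\lambda_d$ and $U$ is an independent Haar matrix in $SO_d$. We use four known results.

1. The empirical law of the $\lambda_i$ converges in probability to $\nu(d\lambda)=\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}\,d\lambda$ on $(0,4)$ [Marchenko and Pastur, 1967].
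2. Let $\nu([\bar\lambda_i,4])=i/d$. For every $\eta'>0$, with high probability $|\lambda_i-\bar\lambda_i|\le d^{\eta'-2/3}i^{-1/3}$ for all $i\le d/2$ [Bloemendal et al., 2014, Theorem 2.10].
3. The gap $d^{2/3}(\lambda_1-\lambda_2)$ converges in law to a positive multiple of the top gap of the GOE edge process, which is almost surely positive [Soshnikov, 2002, Theorem 1].
4. If $f$ is $L$-Lipschitz on $SO_d$, then $\mathbb P(|f-\mathbb Ef|>x)\le2e^{-cdx^2/L^2}$ for a universal $c>0$ [Meckes, 2019, Chapter 5].

## 2.2 Low Rank Attraction

**Definition 2.2.1** (Trained Matrix and Effective Rank)**.** Fix any tolerance $\varepsilon=\varepsilon_d\to0$ with $\varepsilon=d^{-o(1)}$. The **trained matrix** $\hat X$ is the solution of Equation 1.2 at the first time when $\frac1d\sum_k(X_{kk}-1)^2\le\varepsilon^2$. The **effective rank** is $\operatorname{erank}X=\exp(-\sum_i\pi_i\log\pi_i)$, where $\pi_i=\sigma_i/\sum_j\sigma_j$.

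For $0\le s\le s_c=4^{-1/a}$, define

$$f_s(\lambda)=(\lambda^{-1/a}-s)^{-a},\qquad \alpha_c=\Big(\int f_{s_c}\,d\nu\Big)^{-1},\qquad\gamma_N=\max\Big(0,\frac{2a}3-1\Big).$$

Then $\alpha_c=0$ for $N\le6$ and $\alpha_c>0$ for $N\ge7$, with $\alpha_c\uparrow1/4$ as $N\to\infty$. Also $\gamma_3=1$, $\gamma_4=1/3$, $\gamma_5=1/9$, and $\gamma_N=0$ for $N\ge6$.

**Theorem 2.2.2** (Phase Diagram)**.** Let $N\ge3$ and $X(0)=\alpha GG^T$. In each case below, with high probability the tolerance is reached and the conclusions hold. Limits are in probability as $d\to\infty$.

1. *Linear rank.* Fix $\alpha\in(\alpha_c,1)$. Let $\Phi=\alpha f_{\hat s}$, where $\hat s\in(0,s_c)$ is determined by $\int\Phi\,d\nu=1$. Then $\|\hat X\|\lesssim1$ and
$$\frac{\operatorname{erank}\hat X}d\to\exp\Big(-\int\Phi\log\Phi\,d\nu\Big)>0.$$

2. *Condensation.* Fix $N\ge7$ and $\alpha\in(0,\alpha_c)$, and put $\theta=1-\alpha/\alpha_c$. There is a random $\varsigma\in\{\pm1\}^d$ such that
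$$\|\hat X-\theta\,\varsigma\varsigma^T\|_F=o(d),\qquad\operatorname{erank}\hat X=d^{\alpha/\alpha_c+o(1)}.$$
The empirical eigenvalue law of $\hat X$ converges to the law of $\alpha f_{s_c}$ under $\nu$.

3. *Intermediate rank.* If $\alpha=d^{-\gamma}$ with $0<\gamma<\gamma_N$, then $\operatorname{erank}\hat X\asymp d^{1-\gamma/\gamma_N}$.

4. *Rank one.* If $\alpha=d^{-\gamma}$ with $\gamma>\gamma_N$, then $\operatorname{erank}\hat X\to1$, and $\|\hat X-\varsigma\varsigma^T\|_F=o(d)$ for some $\varsigma\in\{\pm1\}^d$.

**Remark 2.2.3.** *For $N\ge7$, the function $f_{s_c}\log f_{s_c}$ is $\nu$-integrable. So the slope in Case 1 has a positive limit as $\alpha\downarrow\alpha_c$, and it drops discontinuously to zero below $\alpha_c$.*

The theorem also covers a network with nonsymmetric Gaussian initialization that is trained to give each output unit variance.

**Corollary 2.2.4** (Collapse of the Output Covariance)**.** Let $X$ solve Equation 1.1 at depth $N\ge2$, with $E=\frac14\sum_k((XX^T)_{kk}-1)^2$ and $X(0)=\sqrt\alpha\,G$. Then Theorem 2.2.2 holds for $XX^T$ with $N$ replaced by $2N$. In particular, a condensed phase exists exactly when $N\ge4$.

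*Proof.* Put $\Sigma=XX^T$ and $R=I-\operatorname{diag}\Sigma$. Then $dE=-RX$, so $\dot X=\sum_p\Sigma^{(N-p)/N}R\,\Sigma^{(p-1)/N}X$. Therefore $\dot\Sigma=\sum_{p=1}^{2N}\Sigma^{(2N-p)/N}R\,\Sigma^{(p-1)/N}$, which is Equation 1.2 at depth $2N$. □

# Chapter 3. The Approach to the Spectral Edge

## 3.1 Background

We treat the four cases of Theorem 2.2.2 together. Fix a small $\eta>0$, depending on $N$ and $\gamma$, and put

$$\ell=d^{\eta/4},\quad\kappa=\sqrt{\ell/d},\quad y_0=\lambda_1^{-1/a},\quad z_i=\lambda_i^{-1/a}-y_0,\quad Z=\operatorname{diag}(z_i).$$

Thus $z_1=0$. By Section 2.1, with high probability $y_0=s_c+o(1)$ and

$$z_i\asymp(i/d)^{2/3}\quad(\ell\le i\le d/2),\qquad z_2\ge d^{-2/3}/\ell.\tag{3.1}$$

We condition on such eigenvalues, with empirical law tending to $\nu$. From now on only $U$ is random. For $0<y\le1$, (3.1) gives

$$\frac1d\sum_i(z_i+y)^{-p}\lesssim\kappa^2y^{-p}+\begin{cases}1&0<p<3/2,\\ y^{3/2-p}&p>3/2.\end{cases}\tag{3.2}$$

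When $dy^{3/2}/\ell\to\infty$, the left side is also $\gtrsim y^{3/2-p}$.

The variable $y$ will measure the time left before blow-up. The scalar dynamics predict the mean residual

$$\bar r(y)=1-\frac\alpha d\sum_i(z_i+y)^{-a}.$$

We will follow the flow from $y_0$ down to a final value $y_*$.

- In Cases 1 and 3, define $y_*$ by $\bar r(y_*)=\varepsilon/2$. In Case 1, $y_*\to s_c-\hat s>0$. In Case 3, (3.2) and its lower bound give $\alpha y_*^{3/2-a}\asymp1$, that is, $y_*\asymp d^{-2\gamma/(3\gamma_N)}$.
- In Cases 2 and 4, put $y_*=d^{-2/3-\eta}$. Then, for some $c_0>0$ independent of the small parameter $\eta$,
$$\alpha y_*^{-a}\le d^{1-c_0}.\tag{3.3}$$

Our estimates use two decreasing weights,

$$\phi(y)=y^{-1/4}+\kappa/y,\qquad\psi(y)=\alpha y^{1-a}\phi(y).$$

Since $y^{1/4}\psi$ is decreasing, $\int_y^{y_0}\psi(x)\,dx/x\le4\psi(y)$.

**Lemma 3.1.1** (Weights)**.** There is $\beta\in(0,1/2]$ with $\beta<a-1$ such that, for small $\eta$, the following hold on $[y_*,y_0]$:

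$$1\le\phi\lesssim\min(\kappa^{-1/2},y^{-1/2}),\qquad\kappa\psi\le d^{-2\eta},\qquad\bar r\ge\varepsilon/2,\tag{3.4}$$

$$\int_{y_*}^{y_0}\phi^{2-2\beta}\psi\,dy\lesssim1,\qquad\int_{y_*}^{y_0}\frac{\phi\psi}{\bar r}\,dy\lesssim\log\frac1\varepsilon.\tag{3.5}$$

Moreover, $\bar r(y_*)\to\theta$ in Case 2, and $1-\bar r(y_*)\le d^{-c}$ for some $c>0$ in Case 4.

*Proof.* For $y\ge d^{-2/3-\eta}$ we have $\phi\le2y^{-1/4-2\eta}$, which gives the bounds on $\phi$. At $y_*$, the quantity $\kappa\psi$ is $\lesssim\kappa y_*^{-3/4}$ in Cases 1 and 3. In Cases 2 and 4 it is at most $2\kappa^2\alpha y_*^{-a}\le2\ell d^{-c_0}$.

The first integral in (3.5) is bounded in Case 1. In Case 3, take $\beta=1/2$. Then $\phi\asymp y^{-1/4}$, and the integral is $\lesssim\alpha y_*^{3/2-a}\asymp1$. In Cases 2 and 4 it is

$$\lesssim\alpha\int_{y_*}^1y^{1-a-(3-2\beta)(1/4+2\eta)}\,dy.$$

- For $N\ge7$, choose $2a-5/2<\beta<a-1$. This is possible because $a<3/2$, and the bound is $\lesssim\alpha$.
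- For $N=6$, choose $\beta$ close to $1/2$. The bound is $\lesssim d^{-\gamma/2}$.
- For $N\le5$, choose $\beta=1/2$. The bound is $d^{\gamma_N-\gamma+O(\eta)}$.

By (3.2), $\bar r'\lesssim\phi\psi$, which proves the claim about Case 4. In Case 2, (3.2) with a fixed $p\in(a,3/2)$ shows that the numbers $(z_i+y_*)^{-a}$ are uniformly integrable. Hence $\bar r(y_*)\to1-\alpha\int f_{s_c}d\nu=\theta$. In both cases $\bar r\gtrsim1$, so the second integral is bounded. In Cases 1 and 3 we have $\bar r'\asymp\phi\psi$, and that integral is $\lesssim\log(1/\varepsilon)$. □

## 3.2 A Moving Frame

For a kernel $k(x,x')$ and $H\in\mathbb P_d$ with eigenvalues $h_i$, let $k_H(M)$ be the matrix with entries $k(h_i,h_j)M_{ij}$ in an eigenbasis of $H$. Put $n=N-2$ and $\xi=(x/x')^{1/n}$, and define

$$m(x,x')=\frac{(\xi^n-1)(\xi^{n+2}+1)}{n\,\xi^n(\xi^2-1)},\qquad\rho(x,x')=\frac{m(x,x')-1}{x-x'}.$$

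The kernel $m$ is symmetric, with $m(x,x)=1$. So $\rho$ is antisymmetric and real analytic.

**Lemma 3.2.1** (Flow in the Moving Frame)**.** For $O\in SO_d$ and $H\in\mathbb P_d$, put

$$X=\alpha OH^{-a}O^T,\qquad r=1-\operatorname{tr}X,\qquad D=R/r-I,\qquad\tilde D=O^TDO.$$

On the domain $r>0$, solve

$$\frac{dH}{ds}=-I-\tilde D,\qquad\frac{dO}{ds}=O\rho_H(\tilde D),\qquad H(0)=Z+y_0I,\quad O(0)=U.\tag{3.6}$$

After the time change $ds=n\alpha^{1/a}r\,dt$, the matrix $X$ solves Equation 1.2.

*Proof.* Put $Y=(X/\alpha)^{-1/a}$. By functional calculus, (2.1) is equivalent to $\dot Y=\alpha^{1/a}k_Y(R)$ with

$$k(x,x')=\frac{(x-x')(x^{-a}+x'^{-a})}{x^{1-a}-x'^{1-a}}=-n\,m(x,x').$$

That is, $dY/ds=-I-m_Y(D)=-I-D+[\rho_Y(D),Y]$. By (3.6), $OHO^T$ satisfies this equation. □

The kernel $m$ is unbounded, but in (3.6) it acts only through the rotation $O$. The next lemma controls that rotation.

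**Lemma 3.2.2** (Representation of $\rho$)**.** There is a complex measure $\mu$ on the strip $\beta\le\operatorname{Re}\zeta\le1$, with $\int(1+|\zeta|)\,d|\mu|<\infty$, such that

$$\rho_H(M)=\frac1nMH^{-1}+\int H^{-\zeta}MH^{\zeta-1}\,\mu(d\zeta).\tag{3.7}$$

In particular, $\|\rho_H(M)\|\lesssim\|H^{-1}\|\,\|M\|$.

*Proof.* The function

$$x'\rho-\frac{1-\xi^{-n}}n=\frac{\xi^{n+2}+1}{n\xi^n(\xi^2-1)}-\frac1{\xi^n-1}-\frac{1-\xi^{-n}}n$$

is rational in $\xi$ and has no poles in $(0,\infty)$. It vanishes for $n=1$, and it is $O(\xi^{-2})$ at infinity for $n\ge2$. Write

$$\rho-\frac1n\Big(\frac1{x'}-\frac1x\Big)=\big(x^{-\beta}x'^{\beta-1}+x^{\beta-1}x'^{-\beta}\big)\,q\big(\log(x/x')\big).$$

Then $q$ is smooth and odd. Since $\beta<a-1=2/n$, it decays exponentially with all its derivatives. Apply Fourier inversion to $q$, and add an atom of mass $-1/n$ at $\zeta=1$. □

## 3.3 Tracking the Spectrum

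Let $V(s)=\int_0^s\tilde D$. We absorb the mean drift of the edge into the clock. Define

$$\bar v(s)=\mathbb E\int_0^s[\tilde D_{11}]\,ds',\qquad y(s)=y_0-s-\bar v(s).$$

Here the bracket clips its argument to $[-1/2,1/2]$, and it is zero after the solution of (3.6) ceases to exist. The function $y(s)$ is deterministic, with slope in $[-3/2,-1/2]$. Define $s_*$ by $y(s_*)=y_*$, and regard $\phi,\psi,\bar r$ as functions of $s\in[0,s_*]$. With $W=V-\bar vI$,

$$H=Z+yI-W.$$

Let $o_k^T$ be the $k$th row of $O$. We call the following quantities **observables**, where $p\in\{1,2\}$ and $s'\le s$:

$$\frac{D_k(s)}{\kappa\psi(s)},\qquad\frac{O_{ki}(s)}\kappa,\qquad\frac{o_k(s')^TH(s)^{-p}o_k(s')-\operatorname{tr}H(s)^{-p}}{\phi(s)^{2p-2}},\qquad\frac{W_{ij}(s)}{\kappa^2+1_{i=j}\,d^{-\eta}z_i}.$$

Let $F(s)$ be the supremum of their absolute values over all indices and all times up to $s$. Put $F(s)=\infty$ if the solution does not exist up to $s$.

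**Lemma 3.3.1** (Consequences of Bounded Observables)**.** If $s\le s_*$ and $F(s)\le2$, then

$$(1-Cd^{-\eta})(Z+yI)\le H\le(1+Cd^{-\eta})(Z+yI),\qquad r=\bar r+O(d^{-\eta}),\tag{3.8}$$

$$|H^{-1/2}o_k|\lesssim1,\qquad|H(s)^{-1}o_k(s')|\lesssim\phi(s),\qquad\|W\|\lesssim\kappa,\qquad\|O-U\|\lesssim\kappa\psi.\tag{3.9}$$

*Proof.* By (3.5), $\|V\|\le2\kappa\int\psi\lesssim\kappa$. Also $|\bar v|\le|V_{11}|+2\kappa^2$, so $\|W\|\lesssim\kappa$.

We bound the norm of $(Z+y)^{-1/2}W(Z+y)^{-1/2}$. Its diagonal is $O(d^{-\eta})$. Let $\mathcal T=\{i:z_i+y\le d^{-0.4}\}$. By (3.1),

$$\sum_{i\in\mathcal T}(z_i+y)^{-1}\lesssim d^{0.8},\qquad\sum_i(z_i+y)^{-1}\lesssim d.$$

So the off-diagonal entries with an index in $\mathcal T$ have Frobenius norm $\lesssim\kappa^2d^{0.9}=\ell d^{-0.1}$. The block indexed by the complement of $\mathcal T$ has operator norm $\lesssim\kappa d^{0.4}\le\ell d^{-0.1}$. This proves the comparison for $H$. By the min-max principle it holds eigenvalue by eigenvalue, which gives the estimate for $r$.

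By (3.2), $\operatorname{tr}H^{-1}\lesssim1$ and $\operatorname{tr}H^{-2}\lesssim\phi^2$. The third family of observables then gives the bounds on $o_k$. Finally, $\|O-U\|\lesssim\int\kappa\psi/y\lesssim\kappa\psi$ by Lemma 3.2.2. □

In particular, the solution stays in a compact subset of its domain while $F\le2$.

Next, let $\partial$ denote the derivative of a solution of (3.6) along a variation of its initial data.

**Lemma 3.3.2** (Sensitivity)**.** Suppose $s\le s_*$ and $F(s)\le2$.

1. If $\|\partial O(0)\|_F=1$ and $\partial H(0)=0$, then every observable $\Theta$ up to time $s$ satisfies $|\partial\Theta|\lessapprox1/\kappa$.
2. If $\partial O(0)=0$ and $\|\partial H(0)\|_F=1$, then $|\partial V_{ij}|\lessapprox\kappa\psi$.

*Proof.* Put $\mathcal N=\|\partial O\|_F+\|H^{-1}\partial H\|_F$ and $\mathcal C=\max_k|\partial o_k|$. We repeatedly use $\kappa/y\le\phi$ and $r\asymp\bar r$.

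**Powers of $H$.** In an eigenbasis of $H$, the array $\partial H_{ij}/\min(h_i,h_j)$ has Frobenius norm at most $\sqrt2\mathcal N$. For $\operatorname{Re}\zeta\ge0$,

$$\Big|\frac{x^{-\zeta}-x'^{-\zeta}}{x-x'}\Big|\lesssim(1+|\zeta|)\,\frac{\min(x,x')^{-\operatorname{Re}\zeta}}{\max(x,x')}.$$

Consequently, for $0\le\operatorname{Re}\zeta\le1$,

$$\partial(H^{-\zeta})=H^{-\zeta}\Gamma_\zeta=\Gamma_\zeta^TH^{-\zeta},\qquad\|\Gamma_\zeta\|_F\lesssim(1+|\zeta|)\mathcal N.\tag{3.10}$$

In the same way,

$$\partial(H^{-a})=H^{-1}\Gamma'=H^{-1/2}\Gamma''H^{-1/2},\qquad\|\Gamma'\|_F+\|\Gamma''\|_F\lesssim y^{1-a}\mathcal N.\tag{3.11}$$

**The residual.** We have $\partial X_{kk}=2\alpha\,\partial o_k^TH^{-a}o_k+\alpha\,o_k^T\partial(H^{-a})o_k$, and $\alpha|H^{-a}o_k|\lesssim\psi$. Also $r\,\partial D_k=(1+D_k)\operatorname{tr}\partial X-\partial X_{kk}$. Use the first form of (3.11) with $\sum_k|\Gamma'o_k|^2=\|\Gamma'\|_F^2$, and then the second form for a single $k$. This gives

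$$\|\partial D\|_F\lesssim\frac{\psi\mathcal N}{\bar r},\qquad\|\partial D\|\lesssim\frac\psi{\bar r}\Big(\mathcal C+\frac{\mathcal N}\phi\Big).\tag{3.12}$$

**The bound on $\mathcal N$.** The matrix $\partial\tilde D$ differs from $O^T\partial D\,O$ by $O(\kappa\psi\mathcal N)$ in Frobenius norm. By (3.10),

$$\partial(H^{-\zeta}\tilde DH^{\zeta-1})=H^{-\zeta}(O^T\partial D\,O+\Xi_\zeta)H^{\zeta-1},\qquad\|\Xi_\zeta\|_F\lesssim(1+|\zeta|)\kappa\psi\mathcal N.\tag{3.13}$$

We use two elementary facts, valid for $p,p'\ge0$:

$$\|H^{-p}MH^{-p'}\|_F\le\|H^{-p-p'}M\|_F+\|MH^{-p-p'}\|_F,\qquad\|H^{-p}O^T\partial D\|_F\le\max_k|H^{-p}o_k|\,\|\partial D\|_F.\tag{3.14}$$

The second holds because $\partial D$ is diagonal. With (3.7), (3.9) and (3.12), they give $\|\frac d{ds}\partial O\|_F\lesssim\phi\psi\mathcal N/\bar r$. They also apply to $\partial H(s)=\partial H(0)-\int_0^s\partial\tilde D$, with $H$ evaluated at $s$ and $O$ at $s'\le s$. Together,

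$$\mathcal N(s)\lesssim b(s)+\phi(s)\,\mathcal I(s),\qquad\mathcal I(s)=\int_0^s\frac{\psi\mathcal N}{\bar r},$$

where $b=1$ in part 1 and $b=1/y$ in part 2. Gronwall's inequality and (3.5) give $\mathcal I\lessapprox\int_0^s\psi b$.

Since $|O_{ki}|\le2\kappa$, we have $|(O^T\partial D\,O)_{ij}|\le2\kappa\|\partial D\|_F$. Hence

$$|\partial V_{ij}|\lesssim\kappa\,\mathcal I.\tag{3.15}$$

In part 2, $\mathcal I\lessapprox\psi$, and we are done. In part 1, $\mathcal I\lessapprox1$ and $\mathcal N\lessapprox\phi$.

**The bound on $\mathcal C$.** Because $o_k^T\tilde D=D_ko_k^T$, Equation 3.7 gives

$$\frac d{ds}o_k^T=\frac1nD_k\,o_k^TH^{-1}+\int o_k^TH^{-\zeta}\tilde DH^{\zeta-1}\,\mu(d\zeta).$$

We apply $\partial$ and bound the resulting terms.

- Varying $o_k$ contributes $\lesssim\phi\psi\,\mathcal C$.
- Varying $D_k$ in the first term contributes $\lesssim(\phi\psi\,\mathcal C+\psi\mathcal N)/\bar r$, by (3.12).
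- Varying $H^{-1}$ in the first term contributes $\lesssim\kappa\phi\psi\mathcal N\lesssim\psi\mathcal N$, by (3.10).
- In the remaining term, use (3.13) and split off the factor $|H^{-\beta}o_k|\lesssim1$. Hölder's inequality and (3.9) give $|H^{\beta-1}o_l|\lesssim\phi^{1-2\beta}$ for every $l$. Also $\kappa y^{\beta-1}\le y^\beta\phi\lesssim\phi^{1-2\beta}$. By (3.14), this term contributes $\lesssim\phi^{1-2\beta}\psi\mathcal N/\bar r$.

Gronwall's inequality and (3.5) now give $\mathcal C\lessapprox1+\int\phi^{2-2\beta}\psi\lesssim1$.

**The observables.** The first, second and fourth families are bounded by (3.12), the estimate on $\mathcal C$, and (3.15). In the third family, the trace is the average over $k$ of the other term. For $p=1$, the derivative is $\lesssim\phi(\mathcal C+\mathcal N)\lessapprox\phi^2$. For $p=2$, it is $\lesssim\mathcal C/(y\phi)+\mathcal N\lessapprox1/(y\phi)+\phi$. Both are $\lessapprox1/\kappa$. □

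**Theorem 3.3.3** (Tracking to the Edge)**.** With high probability, $F(s_*)\le1/2$. In particular, (3.8) and (3.9) hold on all of $[0,s_*]$.

*Proof.* While $F\le2$, the time derivatives of the observables are bounded by a power of $d$. Choose a grid $0=s_0<s_1<\dots$ ending at $s_*$, with polynomially many points, so that one step in its time arguments changes an observable by at most $1/8$. Put $q_j=\mathbb P(F(s_j)>1/2)$.

At time zero, the observables have mean zero and Lipschitz constants $\lesssim1/\kappa$. Since $d\kappa^2=d^{\eta/4}$, concentration gives $q_0\le\exp(-d^{\eta/8})$. We claim that

$$q_{j+1}\le q_j+\exp(-d^{\eta/8})\qquad\text{whenever }q_j\le d^{-2}.\tag{3.16}$$

This proves the theorem by induction.

Let $\chi$ be the piecewise linear function of $F(s_{j+1})$ that equals $1$ on $[0,1]$ and $0$ on $[3/2,\infty]$. Note that $\mathbb P(F(s_{j+1})\ge1)\le q_j$. The function $\min(F(s_{j+1}),2)$ is continuous in $U$. By Lemma 3.3.2, it is locally Lipschitz with constant $\lessapprox1/\kappa$ wherever it is less than $2$. Therefore, for every observable $\Theta$ at grid times up to $s_{j+1}$, the product $\chi\Theta$ is Lipschitz on all of $SO_d$ with constant $\lessapprox1/\kappa$. We show that its mean is $o(1)$.

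**Symmetries.** Multiplying $U$ on the left by a signed permutation matrix of determinant one preserves $F$. It permutes the $D_k$, and permutes the rows of $O$ up to sign. The first and third families are thus exchangeable in $k$. They also sum to zero over $k$, so $\mathbb E\chi\Theta=0$. A change of sign gives the same conclusion for the second family. Multiplying $U$ on the right by a diagonal sign matrix of determinant one handles $W_{ij}$ for $i\ne j$.

**The diagonal of $W$.** No clipping occurs where $\chi>0$, so $\mathbb E\chi W_{11}=O(q_j)$. For $i>1$, regard $V$ as a function of the initial data. Equation 3.6 gives

$$V(UQ,H(0))=Q^T\,V(U,QH(0)Q^T)\,Q,\qquad Q\in SO_d.$$

Take $Q=e^{t\Omega}$ with $\Omega=e_ie_1^T-e_1e_i^T$. The derivative of $V_{i1}$ along $U\mapsto Ue^{t\Omega}$ is $V_{ii}-V_{11}+\partial V_{i1}$. Here $\partial$ is the variation with $\partial O(0)=0$ and $\partial H(0)=[\Omega,Z]$, whose norm is $\sqrt2z_i$.

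By invariance of Haar measure, the derivative of $\chi V_{i1}$ has mean zero. The derivative of $\chi$ vanishes outside an event of probability $q_j$. So part 2 of Lemma 3.3.2 gives

$$|\mathbb E\chi(W_{ii}-W_{11})|\lessapprox\kappa\psi z_i+q_j\le d^{-2\eta}z_i+q_j.$$

This is $o(\kappa^2+d^{-\eta}z_i)$, as required.

Concentration and a union bound now give $|\chi\Theta|\le1/4$ for all these observables, except with probability $\exp(-d^{\eta/8})$. If in addition $F(s_j)\le1/2$, then $\chi=1$ and $F(s_{j+1})\le3/8$. This proves (3.16). □

# Chapter 4. Condensation

## 4.1 Growth of the Top Eigenvalue

In Cases 2 and 4, the top eigenvalue has separated by time $s_*$, but it is still $o(d)$. As it grows to order $d$, the residual stops being nearly scalar. We treat this stage deterministically.

Restart the clock, and write

$$\sigma=\sigma_1,\qquad u=u_1,\qquad w=\sqrt\sigma\,u,\qquad X=ww^T+X_\perp,\qquad b_k=(X_\perp)_{kk}.$$

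We set $h_0=0$.

**Theorem 4.1.1** (One Eigenvalue Finishes the Fit)**.** Fix $c\in(0,1)$ and put $\delta=d^{-c}$. Let $\sigma_0=\sigma(0)$ and $\vartheta=1-\operatorname{tr}X(0)$. Suppose that $\vartheta\ge c$, and that at time zero:

- (H1) $d^{-1/c}\le\sigma_0\le\delta d$ and $\operatorname{Tr}X_\perp^{1+1/a}\le\delta\sigma_0^{1+1/a}$;
- (H2) $\|R-\vartheta I\|_F^2\le\delta\sigma_0$;
- (H3) $\#\{k:\sqrt d\,|u_k|\le x\}\le(x+\delta)d$ for all $x>0$;
- (H4) $\sum_k(1-\vartheta-\delta-h_M(X)_{kk})_+^2\le\delta\sigma_0$, where either $M=0$ or $1\le M\le(\delta\sigma_0^{1/a})^{1/2}$.

Then there is $c'=c'(c,N)>0$ such that, for large $d$, $E(t_1)\le d^{1-c'}$ at some time $t_1$. Moreover, throughout $[0,t_1]$,

$$\|X_\perp\|+\sum_k|b_k-(1-\vartheta)|+\|h_M(X(t))-h_M(X(0))\|_F^2\le d^{1-c'}.\tag{4.1}$$

*Proof.* Until the last step, $\delta$ denotes a negative power of $d$ that may increase from line to line. Define a new time by $d\tau=\sigma^{1/a}dt$, and put

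$$T(\tau)=e^{\vartheta\tau}(\sigma_0/d)^{1/N}.$$

We work on the interval where $T\le d$, which has length $\lesssim\log d$. Since $E\le d$, we always have $\sigma\le\operatorname{Tr}X\le3d$.

**The other eigenvalues cannot grow.** As long as $\sigma\ge\sigma_0/2$, we have $t\lesssim\sigma_0^{-1/a}\log d$. Since $R\le I$, we have $\dot\sigma_i\le N\sigma_i^{1+1/a}$. By (H1), $t\,\sigma_2(0)^{1/a}\le\delta$. Hence

$$\sigma_i(t)\le2\sigma_i(0)\le\delta\sigma\quad(i\ge2),\qquad\operatorname{Tr}X_\perp(t)\le\operatorname{Tr}X_\perp(0)+\delta\sigma_0.\tag{4.2}$$

Expand $E=\frac12\|R-\vartheta I\|_F^2+\vartheta\operatorname{Tr}R-\frac12\vartheta^2d$. By (H2) and (4.2),

$$0\le E(0)-E(t)\le\vartheta(\sigma-\sigma_0)+\delta\sigma_0\le\sigma.\tag{4.3}$$

This forces $\sigma\ge(1-\delta)\sigma_0$, so these estimates hold on the whole interval.

By (2.3) and (4.3), the function $J=\sigma_0+\int_0^\tau\sigma|Ru|^2$ satisfies $J\le3\sigma$. Therefore

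$$\int\sigma|Ru|^2d\tau\lesssim d,\qquad\int|Ru|^2d\tau\le3\int\frac{dJ}J\lesssim\log d.\tag{4.4}$$

**The diagonal of $X_\perp$.** Equations 2.4 and 4.3 give $\|h_M(X(t))-h_M(X(0))\|_F^2\le\delta\sigma$. Also $b_k\ge h_M(X)_{kk}-Mu_k^2$, and $M^2\le\delta\sigma$. With (H4), we find numbers $g_k(t)\in[0,1]$ such that

$$b_k\ge1-\vartheta-\delta-g_k,\qquad\sum_kg_k^2\le\delta\sigma.\tag{4.5}$$

On the other hand, $\sum_kb_k\le(1-\vartheta)d$ by (4.2). So $\Delta_k=|b_k-(1-\vartheta)|$ satisfies $\sum_k\Delta_k\le\delta d$. This proves (4.1).

**Large negative residuals.** Let $K\ge1$, and let $S$ be diagonal with $S_k=\min(R_k+K,0)$. Then

$$\frac d{dt}\frac12\|S\|_F^2=-\sum_{i,j}A_{ij}(u_i^TSu_j)(u_i^TRu_j).$$

For $i,j\ge2$, use $-xx'\le(x'-x)^2/4$, the bound $\|R-S\|\le K$, and (2.2). These terms contribute $\lesssim K^2\operatorname{Tr}X_\perp^{1+1/a}$.

For $j\ge2$ we have $A_{1j}=\sigma^{1+1/a}(1+O(\delta))$. So the remaining terms contribute

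$$-\sigma^{1+1/a}\big[2\langle Su,Ru\rangle+(N-2)(u^TSu)(u^TRu)+O(\delta)|Ru|^2\big].$$

Here $\langle Su,Ru\rangle\ge0$, $u^TRu\le1$, and $0\le-u^TSu\le|Ru|^2/K$. Integrating, and using (H1), (H2) and (4.4),

$$\|S\|_F^2\lesssim(K^{-1}+K^2\delta)\,d.\tag{4.6}$$

**The top eigenvector.** By (2.1) and first order perturbation theory, $d\sigma/d\tau=N\sigma\,u^TRu$ and

$$\frac{du}{d\tau}=\sum_{j\ge2}\frac{1+\sigma_j/\sigma}{1-(\sigma_j/\sigma)^{2/N}}\,u_ju_j^TRu.$$

Thus $P=e^{-\vartheta\tau}(\sigma/\sigma_0)^{1/N}u$ satisfies $dP/d\tau=(R-\vartheta)P+\mathcal ERP$, where $\|\mathcal E\|\le\delta$.

By (4.5), $R_k-\vartheta\le\delta+g_k-w_k^2$. Since $g_k\le1$, we have $(g_k-w_k^2)_+|w_k|\le g_k$. It follows that $|(R-\vartheta)_+u|\le\delta$. We may therefore write

$$\frac{dP}{d\tau}=-(\vartheta-R)_+P+f,\qquad|f|\le\delta(1+|Ru|)\,|P|.$$

By (4.4), $|P|\le2$ and $\int|f|\,d\tau\le\delta$.

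Put $\xi_k=\sqrt d\,|P_k|$. Directly from the definitions,

$$w_k^2=(\sigma/d)^{1/a}\,T^2\xi_k^2,\qquad(\sigma/d)^{2/N}=\frac1d\sum_kT^2\xi_k^2.\tag{4.7}$$

Since $(\vartheta-R_k)_+\le\Delta_k+w_k^2$, we obtain

$$\frac{d\xi_k}{d\tau}\ge-(\Delta_k+3T^2\xi_k^2)\,\xi_k-\sqrt d\,|f_k|.\tag{4.8}$$

**Decay of the energy.** Now fix $\delta$ large enough for all the estimates above, and put $\omega=\delta^{1/4}$. Call $k$ *good* if

$$\xi_k(0)\ge\omega,\qquad\int\Delta_k\,d\tau\le1,\qquad\sqrt d\int|f_k|\,d\tau\le\omega^3.$$

By (H3) and Markov's inequality, all but $O(\omega d)$ indices are good.

Let $\underline\xi_k$ start from $\xi_k(0)$ and solve (4.8) with equality and without $f_k$. Then $\frac d{d\tau}\underline\xi_k^{-2}=2\Delta_k\underline\xi_k^{-2}+6T^2$. For good $k$, this gives $\underline\xi_k^{-2}\lesssim\omega^{-2}+T^2$. The right side of (4.8) decreases in $\xi_k$, so $\xi_k\ge\underline\xi_k-\omega^3$.

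On the window $\omega^{-1}\le T\le\omega^{-2}$, every good $k$ therefore has $T\xi_k\gtrsim1$. By (4.7), $\sigma\gtrsim d$, and then $w_k^2\gtrsim1$ for every good $k$. Taking $K=\omega^{-1/3}$ in (4.6), the other indices contribute $O(\omega^{1/3}d)$ to $E$. On this window, (2.3) gives, for some constant $c_1>0$,

$$\frac{dE}{d\tau}\le-2\sum_kw_k^2R_k^2\le-c_1\big(E-C\omega^{1/3}d\big).$$

The window has length at least $\log(1/\omega)$. At its end, $E\le d^{1-c'}$. □

## 4.2 Proof of the Phase Diagram

We work on the event of Theorem 3.3.3. On $[0,s_*]$, the root mean square residual is $r(1+o(1))=\bar r(1+o(1))$. Uniformly in $i$,

$$\sigma_i=(1+O(d^{-\eta}))\,\alpha(z_i+y)^{-a}.\tag{4.9}$$

**Case 1.** Training stops before $s_*$, at a value of $y$ with $\bar r(y)=\varepsilon(1+o(1))$. Hence $y_0-y\to\hat s$, and $\sigma_i=(1+o(1))\Phi(\lambda_i)$. In particular $\|\hat X\|\lesssim1$, and $-\sum\pi_i\log\pi_i-\log d\to-\int\Phi\log\Phi\,d\nu$.

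**Case 3.** Training stops before $s_*$, at some $y\asymp y_*$. Put $J=dy^{3/2}\asymp d^{1-\gamma/\gamma_N}$. By (4.9), $\pi_i\asymp J^{-1}(1+z_i/y)^{-a}$. Thus

$$-\sum_i\pi_i\log\pi_i=\log J+O(1)+a\sum_i\pi_i\log(1+z_i/y).$$

The last sum is bounded, by (3.2) with $3/2<p<a$.

**Cases 2 and 4: the hypotheses.** Put $\theta=1$ in Case 4. Training has not stopped by time $s_*$. At that time $\vartheta=r\to\theta$ and $\sigma_0\sim\alpha y_*^{-a}$. We check the hypotheses of Theorem 4.1.1 for a sufficiently small $c$.

(H1) The bounds on $\sigma_0$ follow from (3.3) and $\sigma_0\gtrsim\alpha$. Put $\underline z=d^{-2/3}/\ell\le z_2$. By (3.2), $\sum_{i\ge2}z_i^{-a-1}\lesssim\ell\,\underline z^{-a-1}$. Hence

$$\operatorname{Tr}X_\perp^{1+1/a}\big/\sigma_0^{1+1/a}\lesssim\ell\,(y_*/\underline z)^{a+1}\le d^{-\eta}.$$

(H2) We have $\|R-\vartheta I\|_F^2\lesssim d\kappa^2\psi^2\lesssim d\kappa^4\sigma_0^2\lesssim\ell^2d^{-c_0}\sigma_0$.

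(H3) Let $\tilde u$ be a unit eigenvector for the least eigenvalue of $H$. By (3.8), $z_2(1-\tilde u_1^2)\le y_*$. With (3.9), the vector $u=O\tilde u$ lies within $d^{-\eta/4}$ of $\pm Ue_1$. So all but $d^{1-\eta/4}$ coordinates of $\sqrt d\,u$ lie within $d^{-\eta/8}$ of those of $\pm\sqrt d\,Ue_1$. The vector $Ue_1$ is a normalized Gaussian vector. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability it satisfies (H3) with $\delta=d^{-1/4}$. This gives (H3) for $u$.

(H4) In Case 4, take $M=0$ and use $1-\vartheta\le d^{-c}$. In Case 2, take $M=d^\eta$, which is allowed because $\sigma_0^{1/a}\gtrsim d^{2/3}$. The function $g(x)=h_M(\alpha x^{-a})$ is bounded by $M$ and has Lipschitz constant $\lesssim M^2$. We have $h_M(X)=Og(H)O^T$, and we approximate it in four steps.

- Replacing $H$ by $Z+y_*I$ costs $\lesssim M^2\|W\|_F\lesssim M^2\sqrt\ell$ in Frobenius norm. The square of this is at most $\delta\sigma_0$.
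- Replacing $O$ by $U$ costs $\lesssim M\kappa\psi\le d^{-\eta}$ in operator norm.
- By concentration, with high probability every diagonal entry of $Ug(Z+y_*I)U^T$ is within $M\kappa$ of $\operatorname{tr}g(Z+y_*I)$.
- For a fixed $p\in(a,3/2)$, we have $x-h_M(x)\le x^{p/a}M^{1-p/a}$. So (3.2) gives $\operatorname{tr}g(Z+y_*I)\ge1-\bar r(y_*)-CM^{1-p/a}$.

These prove (H4).

**Cases 2 and 4: the conclusions.** Since $\varepsilon=d^{-o(1)}$, training stops by time $t_1$. So (4.1) holds for $\hat X$. Because $w_k^2=1-R_k-b_k$, we get $\sum_k|w_k^2-\theta|=o(d)$.

Let $\varsigma_k$ be the sign of $w_k$. Then $|w-\sqrt\theta\,\varsigma|^2=o(d)$. Also $\|X_\perp\|_F^2\le\|X_\perp\|\operatorname{Tr}X_\perp=o(d^2)$. Hence $\|\hat X-\theta\varsigma\varsigma^T\|_F=o(d)$.

Since $\operatorname{Tr}\hat X\sim d$, we have $\pi_1\to\theta$. By concavity,

$$\log\operatorname{erank}\hat X\le(1-\pi_1)\log d-\pi_1\log\pi_1-(1-\pi_1)\log(1-\pi_1).\tag{4.10}$$

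In Case 4, (4.1) shows that $1-\pi_1$ is at most a negative power of $d$. So the right side tends to zero.

In Case 2, (4.10) gives the upper bound $(\alpha/\alpha_c+o(1))\log d$. By (4.9), (4.1) and the Hoffman–Wielandt inequality, the empirical eigenvalue law of $\hat X$ converges to the law of $\alpha f_{s_c}$. For fixed $K$, the eigenvalues below $K$ therefore contribute at least

$$\Big(\int_{\alpha f_{s_c}\le K}\alpha f_{s_c}\,d\nu-o(1)\Big)\log\frac d{2K}$$

to $\log\operatorname{erank}\hat X$. The integral tends to $\alpha/\alpha_c$ as $K\to\infty$. This completes the proof of Theorem 2.2.2. □

# Chapter 5. Conclusion and Discussion

For diagonal completion from Wishart initial conditions, we can now answer the questions of Section 1.1. The effective rank is linear in the width for $\alpha_c<\alpha<1$ and sublinear below $\alpha_c$. Among polynomial scales, rank one attraction begins at $\alpha=d^{-\gamma_N}$. Depth acts through the blow-up exponent $N/(N-2)$, which competes with the exponent $3/2$ that counts eigenvalues near the spectral edge.

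## 5.1 Open Problems

**Nonsymmetric Initial Conditions.** For a nonsymmetric Gaussian matrix, the singular vectors rotate even when the residual is scalar. We have no explicit solution to compare with, and we do not know whether the critical depth is still six.

**Infinite Time and Infinite Depth.** By (2.4), any fixed amount of further training leaves the limiting eigenvalue laws in Cases 1 and 2 unchanged. We have not proved that the description of $\hat X$ persists as $t\to\infty$ at fixed width. That would require control of the few coordinates discarded in Theorem 4.1.1. At infinite depth we expect $\alpha_c=1/4$, but the error $(\sigma_2/\sigma_1)^{2/N}$ in that theorem is no longer small.

**The Critical Window.** We have excluded $\alpha=\alpha_c$ and $\gamma=\gamma_N$. For $N\le5$ and $\alpha=d^{-\gamma_N}$, the scalar dynamics suggest a random effective rank of order one, determined by the GOE edge process.

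## 5.2 Concluding Thoughts

At fixed width and vanishing initialization, the solutions of Shin and Yun [2026] approach rank one at every depth $N\ge3$. With random initialization at large width, the depths separate sharply. In this model, no small fixed initialization makes the effective rank sublinear at depth six, while every sufficiently small one does at depth seven.
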